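# Scorecard Renewal Contracts for Non-Verifiable Capacity: Sharp Loss Rates for Patient Firms

Claude

*Autonomous unpublished manuscript*

**Abstract:** A manufacturer (OEM) who cannot verify her supplier's capacity can motivate him with the prospect of supplying the next product generation. Replacing the supplier at his first stockout is known to coordinate the supply chain, but it leaves him part of the surplus. We ask how much of this loss is unavoidable when renewal may depend on the entire record of stockouts.

We assume a constant wholesale price, pass/fail records, costless replacement of suppliers, and independent demands with a common log-concave density on a half-line. Suppliers have discount factor $\delta$ and the OEM has discount factor $\beta\ge\delta$. Every contract that coordinates exactly costs the OEM a share of the surplus that stays positive as $\delta\to1$. Without exact coordination, her smallest loss per generation is asymptotic to
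$$K(1-\beta)\ln\frac1{1-\beta}+J(\beta-\delta)^{2/3}.$$
Both constants are explicit, and $J$ involves the first zero of the Airy function. A scorecard contract at the supplier's break-even price attains this loss asymptotically.

## 1 Introduction

This paper studies renewal decisions in the high-tech supply chain of Meijer, van Jaarsveld, de Kok and Tang (2021). Three features of that setting matter here.

1. **Repeated investment.** Each product generation needs new capacity from a single supplier.
2. **Hidden capacity.** The OEM cannot contract on capacity, but she sees whether her demand was met.
3. **No enforceable penalties.** A financially constrained supplier cannot pay a large fine, but he can lose future business.

Meijer et al. combine a wholesale price with the rule that a supplier is replaced at his first stockout. We call this the *one-strike* rule. They show that it coordinates the supply chain and that the OEM cannot extract the entire surplus with it. The rule itself is taken as given. Yet stockouts occur even at the first-best capacity, and the OEM could forgive a supplier with a good record. This leads to our question: *with one wholesale price and the same pass/fail information, how much can the best renewal rule extract?*

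We answer it for patient firms and log-concave demand. If the OEM insists on the first-best capacity in every generation, the record is useless: one-strike is optimal, and its loss does not vanish. If she lets capacity vary with the record, she can obtain almost the entire surplus. With a common discount factor $\delta\to1$, her optimal net present value (NPV) is
$$\frac{\Pi^*}{1-\delta}-\frac{c\,F(x^*)}{2f(x^*)}\ln\frac1{1-\delta}+O(1).$$
Here $\Pi^*$ and $x^*$ are the first-best profit and capacity, $c$ is the unit capacity cost, and $F$ and $f$ are the distribution function and density of demand. The forgone NPV thus falls from linear to logarithmic in the horizon $1/(1-\delta)$. If the supplier is the less patient party, a second loss appears, proportional to the two-thirds power of the gap between the discount factors.

After reviewing related work in §2, we present the model and treat exact coordination in §3. The scorecard and the matching lower bound follow in §4. Recall of former suppliers and lack of commitment are the subject of §5, and §6 concludes. The Appendix contains the proofs.

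## 2 Literature Review

Taylor and Plambeck (2007a,b) study how future business supports capacity investment through relational contracts. Li, Zhang and Fine (2013) use future business shares to motivate two competing suppliers, and Vanneste and Frank (2014) study the performance threshold for continuing a relationship. We keep the instruments of Meijer et al. and optimize over all history-dependent renewal rules.

Our problem is one of repeated moral hazard, where patience is known to permit near efficiency (Radner 1985). The closest contracts are those of Dutta and Radner (1994), whose agent earns a fixed wage and is replaced when a performance score reaches zero. In a continuous-time model, they bound the loss by the square root of the discount rate, up to a logarithm. Their score is cumulative output less a constant allowance. In our scorecard the allowance depends on the score, and we prove a lower bound over all rules that matches in the leading constants.

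Hörner and Takahashi (2016) and Sugaya and Wolitzky (2025) determine orders of convergence in repeated games. For strictly individually rational payoffs under imperfect monitoring, the orders are $(1-\delta)^{1/2}$ in finite games and $1-\delta$ on a smoothly curved frontier. Full extraction puts the supplier exactly at his outside option, and this is the source of our logarithm.

Several of our tools are standard. Promised value as a state variable goes back to Spear and Srivastava (1987), and random termination at low values appears in Clementi and Hopenhayn (2006). Second-order approximations of such problems are developed by Sannikov (2008) and Sadzik and Stacchetti (2015). Cube-root scaling and the Airy function arise from a similar drift-control problem in the pricing of queues (Kim and Randhawa 2018). To our knowledge, neither term of our loss formula has been established for renewal contracts.

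## 3 Renewal contracts based on the stockout record

### 3.1 Centralized supply chain: a benchmark

In generation $t=0,1,\dots$, capacity $x_t\ge0$ is built at unit cost $c>0$ before demand $D_t$ is known. Then $\min\{D_t,x_t\}$ units are produced at unit cost $k$ and sold at price $r>k+c$.

Demands are i.i.d. Their density $f$ is positive and log-concave on $(b,\infty)$ and zero elsewhere, where $b\ge0$ is the base demand. This covers the exponential and Erlang models of Meijer et al. Write $\bar F=1-F$ and $S(x)=\mathbb E\min\{D,x\}$.

The supply chain profit $\Pi(x)=(r-k)S(x)-cx$ has its maximum $\Pi^*>0$ at the capacity $x^*$ with stockout probability
$$p=\bar F(x^*)=\frac c{r-k}.$$
Let $G(x)=\Pi^*-\Pi(x)$ be the profit lost by building $x$.

### 3.2 Decentralized supply chain: renewal rules

Generation $t$ is a *pass* if $D_t\le x_t$ and a *stockout* otherwise. The public history consists of these outcomes, past renewal decisions and public lottery draws.

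A *renewal contract* consists of one wholesale price $w\in(k+c,r]$ and a rule that decides, from the public history, whether the incumbent is renewed. A dismissed supplier earns nothing further and is replaced at no cost by an identical one. The incumbent's expected profit in a generation is
$$\pi(x,w)=(w-k)S(x)-cx.$$

Each supplier maximizes his expected NPV with discount factor $\delta$. The OEM has discount factor $\beta\in[\delta,1)$. Put
$$\epsilon=1-\beta,\qquad \eta=\beta-\delta,\qquad \langle \xi_t\rangle=\epsilon\sum_{t\ge0}\beta^t\,\mathbb E\xi_t .$$
The OEM's *loss* per generation is
$$L=\Pi^*-\langle (r-w)S(x_t)\rangle=\langle \pi(x_t,w)+G(x_t)\rangle. \tag{1}$$
Let $L^*$ be its infimum over all renewal contracts and optimal supplier responses.

Let $\mathbb E_t$ denote expectation given the public history once generation $t$ has been awarded, and let $V^i_t$ be supplier $i$'s expected NPV at that point. These values are bounded. They are non-negative because a supplier can build nothing. A supplier other than the incumbent has $V^i_t=\delta\,\mathbb E_tV^i_{t+1}$.

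For the incumbent, let $Y^+\ge 0$ and $Y^-\ge0$ be $\delta$ times his expected next value after a pass and after a stockout. Then
$$V^i_t=\max_{x\ge0}\{\pi(x,w)+F(x)Y^++\bar F(x)Y^-\}, \tag{2}$$
and $x_t$ attains the maximum almost surely. The *stake* $Y^+-Y^-$ acts as a lump-sum stockout penalty. The first-order condition at $x>b$ says that the stake equals
$$\rho(x,w)=\frac{c-(w-k)\bar F(x)}{f(x)} .$$

**Lemma 1.** *If the stake is non-negative, the maximizer in (2) is unique. It is the only $x>b$ with $\rho(x,w)=Y^+-Y^-$.*

### 3.3 Supply chain coordination

A contract *coordinates* if $x_t=x^*$ almost surely for all $t$.

**Proposition 1.** *Let $\kappa=1-\delta+\delta p$. The smallest loss of a coordinating renewal contract is*
$$\frac{p\kappa}{p\kappa+\delta f(x^*)S(x^*)}\,\Pi^*\;\ge\;\frac{p^2}{p^2+f(x^*)S(x^*)}\,\Pi^*,$$
*and a one-strike contract attains it. The loss of one-strike contracts is bounded away from zero, uniformly in $w$ and $\delta$.*

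To approach full extraction, the OEM must therefore give up both the one-strike rule and exact coordination.

## 4 Surplus extraction with scorecard contracts

Let $w_0=k+cx^*/S(x^*)\in(k+c,r)$ be the *break-even price*, at which $\pi(x^*,w_0)=0$. Let $-\alpha\approx-2.3381$ be the largest zero of the Airy function $\mathrm{Ai}$. Define
$$\rho_0=\frac{(r-w_0)p}{f(x^*)},\qquad \sigma^2=p(1-p)\rho_0^2,\qquad K=\frac{cF(x^*)}{2f(x^*)},\qquad J=\alpha(K\sigma^2)^{1/3}.$$
Thus $\rho_0$ is the stake that induces $x^*$ at the break-even price, and $\sigma^2$ is the variance that this stake creates in the supplier's continuation value. When $w=w_0$ we write $\pi(x)$ and $\rho(x)$. Let $\tilde x$ maximize $\pi$, with $\tilde\pi=\pi(\tilde x)>0$ and $\rho(\tilde x)=0$.

### 4.1 The scorecard contract

The supplier's score will equal his NPV. Set
$$\nu=\max\{\eta,\epsilon^{3/2}\},\qquad N=(K\sigma^2/\nu)^{1/3},$$
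$$Q(y)=-\frac{\mathrm{Ai}'(y-\alpha)}{\mathrm{Ai}(y-\alpha)},\qquad \mu(V)=-\frac{\sigma^2}{N}\,Q(V/N).$$
The *scorecard contract* with entry score $a$ has price $w_0$ and the following rule.

1. A new supplier starts with score $a$.
2. At a score $V\le3N\ln N$, the target capacity $x(V)$ is the solution near $x^*$ of $\pi(x)=(1-\delta)V-\delta\mu(V)$. At higher scores it is $\tilde x$.
3. After the generation, with $x=x(V)$, the OEM computes
$$Z=\frac{V-\pi(x)+\rho(x)\,(1_{\text{pass}}-F(x))}{\delta}.$$
4. If $Z\ge a$, the supplier is renewed with score $Z$. Otherwise he is renewed with score $a$ with probability $Z/a$, and is replaced with the remaining probability.

**Proposition 2.** *There are constants $a$, $C$ and $\delta_0<1$, depending only on $r,k,c,f$, such that the following holds for $\delta_0\le\delta\le\beta<1$. The scorecard contract is well defined, the target is the supplier's unique optimal capacity at every score, and*
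$$L\le K\epsilon\ln(1/\epsilon)+J\eta^{2/3}+C(\epsilon+\eta^{5/6}).$$
*If $\beta=\delta$, the combined expected NPV of all suppliers is at most $C$.*

At low scores $\mu(V)\approx\sigma^2/V$. A new supplier therefore builds *more* than the first-best capacity and initially loses money in expectation. In return, his score drifts away from the range in which he can be dismissed.

### 4.2 The optimal loss

No renewal contract improves on either leading constant.

**Proposition 3.** *For every $\tau>0$ there are $C$ and $\delta_0<1$, depending only on $\tau,r,k,c,f$, such that for $\delta_0\le\delta\le\beta<1$ every renewal contract and every optimal supplier response satisfy*
$$L\ge K\epsilon\ln(1/\epsilon)+(J-\tau)\eta^{2/3}-C\epsilon .$$

Together, Propositions 2 and 3 give our main result.

**Corollary 1.** *Fix $r,k,c,f$. As $\delta\to1$, uniformly in $\beta\in[\delta,1)$,*
$$L^*=(1+o(1))\Big[K(1-\beta)\ln\frac1{1-\beta}+J(\beta-\delta)^{2/3}\Big].$$

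**Special Case 1: Equally patient firms.** For $\beta=\delta$, the two propositions give the sharper statement
$$\frac{L^*}{1-\delta}=K\ln\frac1{1-\delta}+O(1).$$
Under the scorecard the suppliers' NPV stays bounded, so the logarithm comes entirely from distorted capacity. Intuitively, incentives make the score fluctuate like a random walk, and each dismissal gives a fresh rent to a newcomer. Keeping the score away from zero takes a drift of order $1/V$, which costs order $1/V^2$. Since $V^2$ grows like $t$, these costs add up like a harmonic series.

**Special Case 2: A less patient supplier.** If $1-\beta$ is a fixed fraction, less than one, of $1-\delta$, then $L^*\sim J(\beta-\delta)^{2/3}$. A high score is now expensive, because it amounts to borrowing from the party with the higher discount rate. Scores of order $N$ cost about $\eta N$ in interest and $N^{-2}$ in distortion, and the two balance when $N$ is of order $\eta^{-1/3}$.

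**A numerical example.** If $D-b$ is exponential with rate $\lambda$, then $K=(r-k-c)/(2\lambda)$. Take $r=5$, $k=0$ and $c=b=\lambda=1$. Then $\Pi^*\approx6.39$, $w_0\approx1.45$, $K=2$ and $J\approx3.72$. Every coordinating contract costs the OEM at least 10% of the first-best NPV, or about $0.64/(1-\delta)$ under equal discounting. The scorecard costs her $2\ln\frac1{1-\delta}+O(1)$.

## 5 Extensions

We have assumed that dismissal is permanent and that the OEM commits to her rule. Corollary 1 needs neither assumption.

**Proposition 4.**

*(a) Suppose that the OEM may award each generation, on the basis of the public history, to any member of a countably infinite pool, including former suppliers. If the suppliers play a perfect public equilibrium, Proposition 3 and Corollary 1 remain true.*

*(b) Suppose that the price is fixed at $w_0$, all suppliers observe the public history, and the OEM cannot commit to her renewal decisions. Under the conditions of Proposition 2, the scorecard outcome is an equilibrium outcome.*

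Suspending or rotating suppliers thus brings no gain at leading order.

## 6 Discussion and conclusion

With a constant price and pass/fail records, the rent found by Meijer et al. is unavoidable under exact coordination. Patient firms can remove almost all of it by letting capacity depend on a score. What remains is a logarithmic cost of keeping suppliers away from dismissal and a two-thirds power cost of unequal patience.

The expansion holds for fixed costs and demand. We have not computed the remainder constants or shown them to be uniform in the margin, so the results do not rank contracts at a given moderate discount factor. Contracts that vary the price or use the size of a shortfall lie outside the class studied here and may do better. Finding the exactly optimal pass/fail rule at a fixed $\delta$ remains open.

## Appendix A: Proofs

### Proof of Lemma 1

Let $\Delta\ge0$ be the stake. The objective in (2) is strictly increasing on $[0,b]$. On $(b,\infty)$ its derivative is $m(x)-c$, where $m=(w-k)\bar F+\Delta f$. The function $m$ is locally Lipschitz, and almost everywhere
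$$m'=f\cdot\big(\Delta(\ln f)'-(w-k)\big).$$
The second factor is non-increasing. Hence $m$ is non-decreasing on a possibly empty initial interval and strictly decreasing afterwards. Since $m(b+)\ge w-k>c$ and $m(\infty)=0$, it crosses $c$ exactly once, from above. ∎

### Proof of Proposition 1

Under a coordinating contract the stake is always $\rho=(r-w)p/f(x^*)$. Let $\bar V$ be the supremum over $t$ of the essential supremum of the incumbent's value. Then $\rho\le Y^+\le\delta\bar V$.

By (2), the incumbent's value is $\pi(x^*,w)+Y^+-p\rho$. Hence $(1-\delta)\bar V\le\pi(x^*,w)-p\rho$, and so
$$L=\pi(x^*,w)\ge\rho\kappa/\delta .$$
Substituting $\rho=(\Pi^*-L)p/(f(x^*)S(x^*))$ gives the bound. At the price $w\in(w_0,r)$ that gives equality, Lemma 1 shows that $V=\rho/\delta$ solves (2) for the one-strike rule, with maximizer $x^*$.

Under any one-strike contract, the value $V$ and the capacity $x$ are constant, and $\delta V=\rho(x,w)$. Thus
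$$\pi(x,w)=(1-\delta F(x))V\ge\bar F(x)\rho(x,w)\ge0.$$
If $L\to0$ along a sequence of such contracts, then $G(x)\to0$ and $\pi(x,w)\to0$. So $x\to x^*$ and $w\to w_0$. But then $\liminf\pi(x,w)\ge p\rho_0>0$, a contradiction. ∎

### Estimates used below

Let $w=w_0$. We have $\pi(x^*)=0$, $\pi'(x^*)=-(r-w_0)p$, $G(x^*)=G'(x^*)=0$ and $G''=(r-k)f$. Log-concavity makes $f$ locally Lipschitz on $(b,\infty)$. Put
$$\gamma=\frac{(r-k)f(x^*)}{2(r-w_0)^2p^2},\qquad\text{so that}\qquad \gamma\sigma^2=K.$$
Fix a compact interval $X\subset(b,\infty)$, with $x^*$ in its interior, on which $\pi'<0$ and hence $\rho>0$. For $x\in X$ and $u=\pi(x)$,
$$G(x)=\gamma u^2+O(|u|^3),\qquad F(x)\bar F(x)\rho(x)^2=\sigma^2+O(|u|). \tag{3}$$
Since $\pi$ is Lipschitz and $G$ is convex, there are $C_1,g>0$ such that for all $x\ge0$,
$$|\pi(x)|\le C_1|x-x^*|,\qquad G(x)\ge g\min\{|x-x^*|,|x-x^*|^2\}. \tag{4}$$
Set $B=1+2\tilde\pi+2\max_X(|\pi|+\rho)$. The bounds (3), (4) and the constant $B$ are uniform for retail prices near $r$, each taken with its own break-even price. We assume $\delta\ge1/2$ throughout.

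We use the following standard facts (Olver et al. 2010):

- $\mathrm{Ai}''(t)=t\,\mathrm{Ai}(t)$, and the zero $-\alpha$ is simple.
- $0<\mathrm{Ai}<1$ on $(-\alpha,\infty)$.
- $\mathrm{Ai}'(t)/\mathrm{Ai}(t)\sim-\sqrt t$ as $t\to\infty$.
- $\mathrm{Ai}'(t)^2-t\,\mathrm{Ai}(t)^2=\int_t^\infty\mathrm{Ai}^2$.

They imply, for $y>0$,
$$Q'=Q^2-y+\alpha>0,\qquad \lim_{y\to0}yQ(y)=-1,\qquad \lim_{y\to\infty}Q(y)/\sqrt y=1. \tag{5}$$
Using also $Q''=2QQ'-1$, we get $Q^{(j-1)}(y)=O\big((1/y+\sqrt y)^j\big)$ for $j=1,2,3$.

### Proof of Proposition 2

We first choose $a\ge2B$ large and then $\delta_0$ close to 1. Until $a$ is fixed in Step 2, implied constants do not depend on it. By the definition of $\nu$,
$$K\sigma^2N^{-3}=\nu\le1-\delta\le2\nu^{2/3}=O(N^{-2}). \tag{6}$$
In particular, $N\to\infty$ as $\delta\to1$. Let $M=3N\ln N$. For $V\in[a,M+B]$ put
$$y=V/N,\qquad s=1/V+\sqrt y/N,\qquad d=(1-\delta)\cosh y .$$
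Uniformly on this range, $(1-\delta)V\to0$, and $s\le2/a$ for $\delta$ close to 1.

*Step 1: The rule is well defined and is obeyed.* Let $V\le M$. Since $\mu=O(s)$, the target profit $u=(1-\delta)V-\delta\mu$ is small. So $x(V)\in X$ exists, and
$$Z=V+\mu+\rho(x)(1_{\text{pass}}-F(x))/\delta .$$
For $V>M$ we have $-2\tilde\pi\le Z-V\le-\tilde\pi/2$. In both cases $|Z-V|\le B$. Hence $Z>0$, and the next score $V'=\max\{Z,a\}$, whoever holds it, lies in $[a,M+B]$.

Counting dismissal as zero, the incumbent's expected next score given the outcome is $Z$. If scores are taken as values, the stake is $\rho(x(V))\ge0$. By Lemma 1, the unique maximizer in (2) is $x(V)$, and the maximum is $V$. The score is thus a bounded solution of the supplier's Bellman equation, so it is his value.

*Step 2: One-generation inequalities.* Let $V\le M$. Write $u=-\mu+\xi$, where $|\xi|\le2(1-\delta)V\le1$. By (6),
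$$s^3=O(V^{-3}+d),\qquad |\xi|s=O(d),\qquad \xi^2=O(d).$$
Then (3) gives
$$G(x(V))=\gamma\mu^2+O(V^{-3}+d),\qquad \mathbb E(Z-V)^2=\sigma^2+O(s+|\xi|+1-\delta).$$
If $\phi^{(j)}=O(s^j)$ on $[V-B,V+B]$ for $j=1,2,3$, Taylor's theorem therefore yields
$$\mathbb E\phi(Z)-\phi(V)=\mu\phi'(V)+\tfrac{\sigma^2}2\phi''(V)+O(V^{-3}+d). \tag{7}$$

Apply (7) to $\phi(V)=V^{-1/2}$. The main term is $\sigma^2V^{-5/2}\big(\tfrac12yQ(y)+\tfrac38\big)$. By (5), the bracket is below $-1/10$ for $y\le y_0$, for some $y_0>0$, and it is $O(y^{3/2})$ for $y\ge y_0$. So the main term is at most $-\frac{\sigma^2}{10}V^{-5/2}+O(N^{-5/2})$. Fix $a$ so large that the $O(V^{-3})$ error is at most $\frac{\sigma^2}{20}V^{-5/2}$. Since $V'\ge Z$,
$$\tfrac{\sigma^2}{20}V^{-5/2}+\mathbb E(V')^{-1/2}-V^{-1/2}\le O(N^{-5/2}+d). \tag{8}$$

Next apply (7) to $\ell(V)=-2K\ln\mathrm{Ai}(V/N-\alpha)>0$, for which $\ell'=2KQ(y)/N$. By (5),
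$$\gamma\mu^2+\mu\ell'+\tfrac{\sigma^2}2\ell''=K\sigma^2N^{-2}(Q'-Q^2)=J\nu^{2/3}-\nu V .$$
For large $N$ the function $\ell$ decreases on $(0,a]$, so $\ell(V')\le\ell(Z)$. Hence
$$G(x(V))+\nu V+\mathbb E\ell(V')-\ell(V)\le J\nu^{2/3}+O(V^{-3}+d). \tag{9}$$

For $V>M$, the left sides of (8) and (9) are bounded, while $d\ge(1-\delta)N^3/2\ge K\sigma^2/2$. So both inequalities hold at all scores.

We also claim that, for some constant $C_2$,
$$\mathbb E\cosh(V'/N)-\cosh y\le N^{-2}(C_2-\cosh y). \tag{10}$$
Replacing $V'$ by $Z$ changes the left side by at most $a^2N^{-2}$. After this replacement, Taylor's theorem bounds it for $V\le M$ by
$$N^{-2}\big[-\sigma^2Q(y)\sinh y+O(\cosh y)\big].$$
This suffices, because $Q(y)\to\infty$ and $Q(y)\sinh y$ is bounded for bounded $y$. For $V>M$ the bound is $-\frac{\tilde\pi}{2N}\sinh y+O(N^{-2}\cosh y)$, which suffices for large $N$.

*Step 3: Summation.* Let $V_t$ be the incumbent's score. For bounded $\phi\ge0$,
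$$\langle\phi(V_t)-\phi(V_{t+1})\rangle\le\langle\phi(V_t)-\beta\phi(V_{t+1})\rangle=\epsilon\phi(a).$$
Since $\epsilon N^2=O(1)$, inequality (10) gives $\langle\cosh(V_t/N)\rangle=O(1)$, and so $\langle d_t\rangle=O(1-\delta)$. With $R=\epsilon+\eta^{5/6}$, inequality (8) now gives $\langle V_t^{-5/2}\rangle=O(R)$.

Moreover, $\ell(a)=2K\ln N+O(1)\le K\ln(1/\epsilon)+O(1)$ and $\nu^{2/3}\le\eta^{2/3}+\epsilon$. So (9) gives
$$\langle G(x_t)+\nu V_t\rangle\le K\epsilon\ln(1/\epsilon)+J\eta^{2/3}+O(R). \tag{11}$$

Finally,
$$\pi(x_t)=V_t-\delta\,\mathbb E_tZ_t=\mathbb E_t\big[V_t-\beta V_{t+1}+\eta V_{t+1}+\delta(a-Z_t)^+\big].$$
Here $V_{t+1}\le V_t+B$ and $(a-Z_t)^+\le B\,1_{\{V_t\le a+B\}}=O(V_t^{-5/2})$. Therefore
$$\langle\pi(x_t)\rangle\le\eta\langle V_t\rangle+O(R).$$
Adding (11) and using $\eta\le\nu$ proves the bound on $L$. For $\eta=0$, the last display shows that the suppliers' combined NPV, $\langle\pi(x_t)\rangle/\epsilon$, is bounded. ∎

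### Two lemmas for the lower bound

Let $w=w_0$. For a function $\ell$ on $[0,\infty)$ define
$$T\ell(V)=\inf\{G(x)+F(x)\ell(Y^+)+\bar F(x)\ell(Y^-)\}-\ell(V).$$
The infimum is over all $x,Y^+,Y^-\ge0$ such that $x$ attains the maximum in (2) and that maximum equals $V$. It is $+\infty$ if there are none. If $\ell\ge\hat\ell$ everywhere and $\ell(V)=\hat\ell(V)$, then
$$T\ell(V)\ge T\hat\ell(V). \tag{12}$$

**Lemma 2.** *Let $\ell\ge0$ be continuous and convex, with right derivative $\ell'(V)\ge-\min\{1,H/V\}$ for some $H>0$. Every contract with price $w_0$ satisfies*
$$L\ge\epsilon\ell(0)+\inf_{V\ge0}\{T\ell(V)+\eta V-2\epsilon\ell(V)\}-4H(1-\delta).$$

*Proof.* The function $\Psi(V)=V+\ell(V)-\ell(0)$ is convex and non-negative, with $\Psi(0)=0$. So $\Psi(\delta V)\le\delta\Psi(V)$, and
$$\Xi(V):=\Psi(V)-\beta^{-1}\Psi(\delta V)\ge0.$$
Let $m=\inf(T\ell+\Xi)$, and let $I^i_t$ indicate that supplier $i$ is the incumbent. We claim that
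$$I^i_t\,\mathbb E_t[\pi(x_t)+G(x_t)]\ge mI^i_t+\beta^{-1}\Psi(\delta V^i_t)-\mathbb E_t\Psi(\delta V^i_{t+1}).$$

For the incumbent, (2) and the definition of $T$ give
$$\pi(x_t)+G(x_t)+F(x_t)\Psi(Y^+)+\bar F(x_t)\Psi(Y^-)\ge T\ell(V^i_t)+\Psi(V^i_t)\ge m+\beta^{-1}\Psi(\delta V^i_t).$$
The claim then follows from Jensen's inequality. For any other supplier, Jensen's inequality and $\Xi\ge0$ give
$$\mathbb E_t\Psi(\delta V^i_{t+1})\ge\Psi(V^i_t)\ge\beta^{-1}\Psi(\delta V^i_t).$$

Multiply the claim by $\epsilon\beta^t$, take expectations and sum over $t$. The $\Psi$ terms telescope to a non-negative quantity. Summing over $i$ gives $L\ge m$.

It remains to bound
$$\Xi(V)=\tfrac\eta\beta V+\tfrac\epsilon\beta\ell(0)+\ell(V)-\tfrac1\beta\ell(\delta V).$$
We have $\ell(\delta V)\le\ell(V)+H\ln(1/\delta)$ and $\beta\ge\delta\ge1/2$. Hence $\Xi(V)\ge\eta V+\epsilon\ell(0)-2\epsilon\ell(V)-4H(1-\delta)$. ∎

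**Lemma 3.** *For every $H>0$ there are $s_0,C>0$ with the following property. Let $0<s\le s_0$ and let $\ell$ be convex and $C^3$ on $[0,\infty)$. If $|\ell^{(j)}|\le Hs^j$ for $j=1,2,3$ at all points within distance $B$ of $V$, then*
$$T\ell(V)\ge\frac{\sigma^2}2\ell''(V)-\frac{\ell'(V)^2}{4\gamma}-Cs^3 .$$

*Proof.* Take an admissible $(x,Y^+,Y^-)$ and put $u=\pi(x)$. Let $Y$ equal $Y^+$ with probability $F(x)$ and $Y^-$ otherwise, so that $\mathbb EY=V-u$.

Choose $R_0>0$ with $(gR_0-HC_1)R_0\ge H\sigma^2/2$. Then choose $s_0\le\min\{1,1/R_0\}$ so that $X$ contains all points within $R_0s_0$ of $x^*$.

If $|x-x^*|\ge R_0s$, convexity and (4) give
$$G(x)+\mathbb E\ell(Y)-\ell(V)\ge G(x)-u\ell'(V)\ge(gR_0-HC_1)s|x-x^*|\ge\tfrac{\sigma^2}2Hs^2 .$$
This is at least $\frac{\sigma^2}2\ell''(V)$.

Otherwise $x\in X$ and $u=O(s)$. The first-order condition gives $Y^+-Y^-=\rho(x)$. So $|Y-V|\le B$, and $\mathbb E(Y-V)^2=\sigma^2+O(s)$ by (3). Taylor's theorem and (3) yield
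$$G(x)+\mathbb E\ell(Y)-\ell(V)=\gamma u^2-u\ell'(V)+\tfrac{\sigma^2}2\ell''(V)+O(s^3).$$
Since $\gamma u^2-u\ell'(V)\ge-\ell'(V)^2/(4\gamma)$, the result follows. ∎

### Proof of Proposition 3

In Steps 1–3 the price is $w_0$. The letters $N$ and $y$ are defined afresh.

*Step 1: A test function for low values.* Let $N>0$ satisfy $\epsilon N^2\le\sigma^2$. For a constant $a_1\ge2B$, put
$$n=N/4,\qquad \zeta=V+a_1,\qquad h=\zeta+\sqrt\zeta,\qquad \psi=\frac{2h}{h+n},\qquad \ell_1=-2K\ln\psi .$$
The function $\psi$ is positive and concave in $V$, so $\ell_1$ is convex. We have $\zeta\le h\le2\zeta$ and $|h^{(j)}|\le2\zeta^{1-j}$. Hence $|\ell_1^{(j)}|\le H\zeta^{-j}$ for $j=1,2,3$, with $H$ independent of $N$ and $a_1$.

Where $\ell_1\ge0$, that is, where $h\le n$, we have
$$-\frac{\psi''}{\psi}=\frac{2n\,h'^2}{h(h+n)^2}+\frac{n\,\zeta^{-3/2}}{4h(h+n)}\ge\frac1{2hn}+\frac{\zeta^{-5/2}}{16}.$$
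Also, $\frac{\sigma^2}2\ell_1''-\ell_1'^2/(4\gamma)=-K\sigma^2\psi''/\psi$.

Fix $a_1\ge H$ so large that Lemma 3 applies with $s=1/\zeta$ and constant $8H$, and so that its error $C\zeta^{-3}$ is at most $K\sigma^2\zeta^{-5/2}/16$. Then $T\ell_1\ge K\sigma^2/(2hn)$ where $\ell_1\ge0$. Since $\ell_1\le2Kn/h$, it follows that
$$T\ell_1-2\epsilon\ell_1\ge\frac nh\Big(\frac{8K\sigma^2}{N^2}-4K\epsilon\Big)\ge\frac{4K\sigma^2}{N^2}\qquad\text{where }\ell_1\ge0. \tag{13}$$
Moreover, $\ell_1'\ge-\min\{1,H/V\}$ and $\ell_1(0)\ge2K\ln N-O(1)$.

*Step 2: The logarithmic term.* Take $N=\sigma/\sqrt\epsilon$ and $\ell=\max\{\ell_1,0\}$. The zero function has $T0\ge0$. By (12) and (13), $T\ell-2\epsilon\ell\ge0$ everywhere. Lemma 2 gives
$$L\ge K\epsilon\ln(1/\epsilon)-O(1-\delta). \tag{14}$$

*Step 3: The Airy term.* Fix $\theta\in(0,1/2)$. Constants may now depend on $\theta$. By (5), there is $y_1>0$ such that
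$$Q(y+\theta)>0\quad\text{and}\quad Q(y+\theta)^2\le(1+\theta)y-\alpha\qquad\text{for }y\ge y_1 .$$
Let $\chi$ be a smooth function with values in $[0,1]$, equal to 1 on $[0,y_1]$ and to 0 beyond $y_1+1$. Define $q$ by $q(0)=Q(\theta)$ and $q'(y)=\chi(y)Q'(y+\theta)$. Then $q$ is non-decreasing, $q$, $q'$ and $q''$ are bounded, and
$$q'-q^2+(1+\theta)y\ge\alpha-\theta\qquad(y\ge0). \tag{15}$$
For $y\le y_1$ this follows from (5). For $y\ge y_1$ it follows from $q'\ge0$ and $0<q(y)\le Q(y+\theta)$.

Let $\phi$ be the antiderivative of $q$ with minimum 0 on $[0,\infty)$. Choose $H_\theta\ge1$ with $\phi(y)\le H_\theta(1+y)$. Suppose that $\eta>0$ and that
$$N=\big((1+2\theta)K\sigma^2/\eta\big)^{1/3}\quad\text{satisfies}\quad 4H_\theta\,\epsilon N^2\le\theta\sigma^2. \tag{16}$$

Put $y=V/N$ and $\ell_2(V)=2K\phi(y)$. For $\delta$ close to 1, Lemma 3 applies to $\ell_2$ with $s=1/N$. With (15) and (16) it gives
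$$\begin{aligned}T\ell_2+\eta V-2\epsilon\ell_2&\ge\frac{K\sigma^2}{N^2}\big[q'-q^2+(1+2\theta)y-\theta(1+y)\big]-O(N^{-3})\\&\ge(\alpha-2\theta)\frac{K\sigma^2}{N^2}-O(\eta).\end{aligned}$$
The derivative $\ell_2'$ is $O(1/N)$ and is negative only for $V\le y_1N$. So $\ell_2$ meets the slope condition of Lemma 2 with a constant independent of $N$.

Apply Lemma 2 to $\ell=\max\{\ell_1,\ell_2\}$, with the same $N$ in both functions. Since $\ell_2\ge0$, inequality (13) is available wherever $\ell=\ell_1$. Using (12) and $\alpha<4$, we obtain
$$L\ge2K\epsilon\ln N+(\alpha-2\theta)K\sigma^2N^{-2}-O(1-\delta).$$
The inequality $\ln v\le\theta\sigma^2v+O(1)$, at $v=1/(\epsilon N^2)$, gives
$$2K\epsilon\ln N\ge K\epsilon\ln(1/\epsilon)-\theta K\sigma^2N^{-2}-O(\epsilon).$$
Therefore
$$L\ge K\epsilon\ln(1/\epsilon)+\frac{\alpha-3\theta}{\alpha(1+2\theta)^{2/3}}\,J\eta^{2/3}-O(\epsilon+\eta). \tag{17}$$
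If $\eta=0$ or the inequality in (16) fails, then $\eta^{2/3}=O(\epsilon)$, and (17) follows from (14). So (17) always holds at the break-even price. Its constants are uniform for retail prices near $r$.

*Step 4: Other prices.* Let $\Lambda=\epsilon\ln(1/\epsilon)+\eta^{2/3}$ and consider a contract with any price $w$. We may assume $L\le(K+J)\Lambda$, since otherwise there is nothing to prove.

Supplier $i$'s expected profit in generation $t$ is
$$V^i_t-\delta\,\mathbb E_tV^i_{t+1}\ge V^i_t-\beta\,\mathbb E_tV^i_{t+1}.$$
Telescoping and summing over $i$ gives $\langle\pi(x_t,w)\rangle\ge0$. By (1), both $\langle\pi(x_t,w)\rangle$ and $\langle G(x_t)\rangle$ lie in $[0,L]$. By (4) and Jensen's inequality, $\langle|x_t-x^*|\rangle=O(\sqrt\Lambda)$. As $\pi(\cdot,w)$ is Lipschitz uniformly in $w$,
$$(w-w_0)S(x^*)=\pi(x^*,w)=O(\sqrt\Lambda).$$

The break-even price is a $C^1$ function of the retail price with positive derivative. Indeed, $x^*$ has positive derivative in $r$, and $(x/S(x))'=\mathbb E[D1_{\{D\le x\}}]/S(x)^2>0$ for $x>b$. So $w$ is the break-even price for some retail price $r'=r+O(\sqrt\Lambda)$.

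Let $z$ be the first-best capacity at $r'$, and let $L'$ be the loss of the same contract at $r'$. The suppliers' problem does not involve the retail price, and $\pi(z,w)=0$. Hence
$$L'=(r'-w)\langle S(z)-S(x_t)\rangle\qquad\text{and}\qquad \Pi^*\ge\Pi(z)=(r-w)S(z).$$
It follows that $L\ge\frac{r-w}{r'-w}L'$.

Now apply (17) to $L'$. The constants $K$ and $J$ are locally Lipschitz in the retail price, and $\frac{r-w}{r'-w}=1+O(\sqrt\Lambda)$. So (17) holds for $L$ with an additional error $O(\Lambda^{3/2})=O(\epsilon+\eta)$.

Choose $\theta$ so that the coefficient of $\eta^{2/3}$ in (17) exceeds $J-\tau/2$. Then choose $\delta_0$ so that the $O(\eta)$ term is at most $\tau\eta^{2/3}/2$. ∎

### Proof of Proposition 4

(a) The proof of Proposition 3 uses only three properties of the suppliers' behavior: values are bounded and non-negative, the incumbent satisfies (2), and every other supplier satisfies $V^i_t=\delta\,\mathbb E_tV^i_{t+1}$. All three hold in a perfect public equilibrium with recall. The scorecard remains available, so the upper bound is unchanged.

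(b) After any departure by the OEM from the scorecard rule, let all suppliers build $\tilde x$ forever, and let the OEM renew regardless of outcomes. This continuation is an equilibrium, because stakes are zero and the OEM is indifferent among suppliers.

Under the scorecard, every target capacity is at least $\tilde x$. The OEM's expected profit in each generation is therefore at least $(r-w_0)S(\tilde x)$, which is what she earns after a departure. So she cannot gain by departing, and the suppliers follow the targets by Proposition 2. ∎
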